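# Note on the total price movement of local algorithms for L-convex function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-phase algorithm for an L$^\natural$-convex function in $n$ variables can travel $\Theta(n)$ times the $\ell_1$-distance to a minimizer. For integer-valued functions we give a randomized algorithm, using the same local information, whose expected ratio is $O(\sqrt{\log(2n\Delta)})$, where $\Delta$ is the steepest decrease at the initial vector. We also prove a lower bound $\Omega(\sqrt{\log n})$ for all randomized local algorithms, already for $\Delta\le n^6$. For multi-unit auctions with integer-valued strong gross-substitutes valuations and total supply $Q$, the optimal randomized ratio is of order $\sqrt{\log Q}$.

## 1 Introduction and Result

We study how much the individual prices in an iterative auction have to move before an equilibrium is reached. A function $g:\mathbb Z^n\to\mathbb R\cup\{+\infty\}$ is *L$^\natural$-convex* [12] if

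$$g(p)+g(q)\ge g((p+\lambda\mathbf 1)\wedge q)+g(p\vee(q-\lambda\mathbf 1))\qquad(p,q\in\operatorname{dom}g,\ \lambda\in\mathbb Z_+).\tag{1.1}$$

We write $N=\{1,\dots,n\}$, $\chi_X$ for the characteristic vector of $X\subseteq N$, and $p(X)=\sum_{j\in X}p(j)$. A vector $p\in\operatorname{dom}g$ is a minimizer if and only if $g(p\pm\chi_X)\ge g(p)$ for all $X$ [12].

A *local algorithm* starts at a given $p^\circ\in\operatorname{dom}g$. At its current vector $p$ it sees all the values $g(p\pm\chi_X)$, and an *update* replaces $p$ by one of the vectors $p\pm\chi_X$. It must stop at a minimizer. It may use randomness, unlimited memory and exact real computation, and it need not decrease $g$.

The number of updates is well understood. Put $\eta(p,q)=\max(0,\max_j(p(j)-q(j)))+\max(0,\max_j(q(j)-p(j)))$ and

$$\mu=\min_{p^*\in\arg\min g}\eta(p^*,p^\circ),\qquad \nu=\min_{p^*\in\arg\min g}\|p^*-p^\circ\|_1 .$$

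Steepest descent makes exactly $\mu$ updates [13]. The two-phase algorithm takes steepest upward steps and then steepest downward steps. Murota–Shioura [14], building on [11], showed that it makes at most $2\mu$ updates, and that the same holds for every interleaving of the two kinds of steps.

An update by $\pm\chi_X$, however, changes $|X|$ prices. We call the sum of $|X|$ over all updates the *movement* $V$. With full knowledge of $g$ one can achieve $V=\nu$. How close to $\nu$ can a local algorithm come? The bound of [14] gives $V\le 2n\mu\le 2n\nu$, and the factor $n$ is unavoidable for all the algorithms above.

**Example 1.1** Partition $N$ into $\{1,2\}$, $I$ and $J$ with $|I|=|J|=m$, and let $k$ be a positive integer. Define

$$g(p)=(m+1)\bigl(|p(1)-k|+|p(2)+k|\bigr)-p(I)+p(J)$$

on the domain given by $p(i)-p(2)\le k$ $(i\in I)$ and $p(1)-p(j)\le k$ $(j\in J)$. This function is L$^\natural$-convex, and its unique minimizer is $(k,-k,0,\dots,0)$. For $p^\circ=\mathbf 0$ we have $\nu=2k$.

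During the first $k$ updates, the steepest upward step uses $X=\{1\}\cup I$ and the steepest downward step uses $X=\{2\}\cup J$. In whatever order they are taken, the components in $I\cup J$ reach $\ell_1$-norm $mk$, and later return to zero. Hence $V\ge 2mk+2k=(n/2)\nu$. □

From now on $g$ is integer-valued and has a minimizer, and $p^\circ$ is not a minimizer. We translate the coordinates so that $p^\circ=\mathbf 0$, and put

$$\Delta=g(p^\circ)-\min_{X\subseteq N,\ \pm}g(p^\circ\pm\chi_X)\ \ge 1,\qquad \gamma_t=2^t/\Delta .$$

For $x\in\mathbb R^n$ and $\xi\in[0,1)$, define the rounding of $x$ and the convex extension of $g$ by

$$[x]_\xi=\lceil x-\xi\mathbf 1\rceil,\qquad \bar g(x)=\int_0^1 g([x]_\xi)\,d\xi .$$

Our algorithm runs the two-phase algorithm repeatedly, with a damping term whose relative weight is halved at each stage. It uses the variant TwoPhaseMinMin [14, 15], which takes the minimal steepest set in the up phase and the maximal one in the down phase, and ends a phase when this set is empty.

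**Algorithm** DampedTwoPhase$(\xi)$

- **Step 0:** Set $p:=\mathbf 0$, $x_0:=\mathbf 0$, $a_0:=\mathbf 0$ and $t:=1$.
- **Step 1:** For $j\in N$, define $\varphi_{t,j}:\mathbb R\to\mathbb R$ and $\pi_{t,j}:\mathbb Z\to\mathbb R$ by $\pi_{t,j}(0)=0$ and
$$\varphi_{t,j}(z)=\int_{x_{t-1}(j)}^{z}\frac{ds}{\sqrt{|s|+a_{t-1}(j)}},\qquad \pi_{t,j}(k+1)-\pi_{t,j}(k)=\varphi_{t,j}(k+\xi).$$
Starting from $p$, run TwoPhaseMinMin on $g_t(q)=\gamma_tg(q)+\sum_j\pi_{t,j}(q(j))$. Let $p$ be its output.
- **Step 2:** If $g(p\pm\chi_X)\ge g(p)$ for all $X$, then stop.
- **Step 3:** Let $x_t\in\mathbb R^n$ be the minimizer of
$$\gamma_t\bar g(x)+\sum_j\int_{x_{t-1}(j)}^{x(j)}\varphi_{t,j}(z)\,dz.\tag{1.2}$$
Set, component-wise and with $0/0=0$,
$$u_t:=|x_t-x_{t-1}|,\qquad w_t:=|x_{t-1}|+a_{t-1}+u_t,\qquad a_t:=a_{t-1}+u_t^2/w_t .$$
Increase $t$ by one and go to Step 1.

Lemma 3.3 shows that Step 3 needs only the values visible at $p$.

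**Theorem 1.2** *Let $g$ be an integer-valued L$^\natural$-convex function with a minimizer, let $p^\circ\in\operatorname{dom}g\setminus\arg\min g$, and put $\ell=\log_2(2n\Delta)$. For every $\xi\in[0,1)$,* DampedTwoPhase$(\xi)$ *is a local algorithm and makes $O(\mu\ell)$ updates. Moreover:*

(i) *if $\xi$ is uniformly distributed, then $\mathbb E[V]=O(\nu\sqrt{\ell})$;*

(ii) *if $\xi=1/2$, then $V=O(\nu\ell)$.*

All implied constants are absolute. The next theorem shows that the square root in (i) is best possible.

**Theorem 1.3** *Let $n=2^H$ with $H\ge6$. For every randomized local algorithm there is an L$^\natural$-convex function $g:\mathbb Z^n\to\mathbb Z$ such that, for $p^\circ=\mathbf 0$, we have $0<\nu<\infty$ and $\mathbb E[V]=\Omega(\nu\sqrt{\log n})$. This function satisfies $|g(p+\chi_{\{j\}})-g(p)|\le n^5$ for all $p$ and $j$, and hence $\Delta\le n^6$.*

The closest earlier results are the update bounds in [11, 13–15] and their use for warm starts in [16]. These do not address the movement. Path length has been studied for gradient descent [9] and for chasing nested convex bodies, where the optimal ratio in $\ell_1$ lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ [4].

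Several ingredients of our proofs have known sources. Step 3 is a Bregman proximal step [5], with accumulated weights in the spirit of [8]. Lemma 3.1 is the complete accretivity property of Bénilan–Crandall [3], here for $\bar g$. Lemma 3.3 adapts the thresholding argument of [7, 10]. The lower bound uses repeated merging of equal groups, as in [2], and hides later layers of a submodular function behind earlier ones, as in [6].

## 2 Motivation from Auction Theory

An ascending auction changes no price more often than necessary, but it must start below an equilibrium. Two-phase auctions [15] may start from a forecast. In return, they may raise and then lower prices that were forecast correctly. The ratio $V/\nu$ measures this effect.

Consider $n$ types of items with supplies $b(j)\ge1$ and total supply $Q=b(N)\ge2$. Bidder $i$ has a nondecreasing integer valuation $f_i$ on the integer bundles $\mathbf 0\le y\le b$, with $f_i(\mathbf 0)=0$. We assume that $f_i$ satisfies the strong gross-substitutes condition, that is, it is M$^\natural$-concave. The Lyapunov function is

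$$L(p)=\sum_i\max_{\mathbf 0\le y\le b}\{f_i(y)-\langle p,y\rangle\}+\langle p,b\rangle\qquad(p\in\mathbb Z^n_+).$$

We use three known facts [1, 15]. The function $L$ is L$^\natural$-convex. Its minimizers are the integral equilibrium price vectors. The differences $L(p\pm\chi_X)-L(p)$ are determined by the bidders' demand sets at $p$.

An *iterative auction* observes the demand sets at the current prices, changes the prices by vectors $\pm\chi_X$, and stops at equilibrium prices. Here $\nu$ is the $\ell_1$-distance from the initial prices to the nearest integral equilibrium prices.

**Corollary 2.1** (i) *In this model there is a randomized iterative auction with $\mathbb E[V]=O(\nu\sqrt{\log Q})$, for any initial prices in $\mathbb Z^n_+$ and any number of bidders.*

(ii) *For $Q=2n^6$ with $n=2^H$ and $H\ge6$, every randomized iterative auction has $\mathbb E[V]=\Omega(\nu\sqrt{\log Q})$ for some two-bidder market of total supply $Q$ and some non-equilibrium initial prices.*

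For the unit-supply markets considered in [14], part (i) gives the ratio $O(\sqrt{\log n})$.

## 3 Proof

### 3.1 The convex extension and its roundings

On each unit cube, $\bar g$ is the Lovász extension of $g$. It is convex, agrees with $g$ on $\mathbb Z^n$, and is polyhedral on every bounded box [12, Chapter 7]. We call $e\in\mathbb R^n$ an *excess vector* at $x$ if $x$ minimizes $\bar g+\langle e,\cdot\rangle$. In particular, $\mathbf 0$ is an excess vector at every minimizer of $g$.

**Lemma 3.1** *Let $e$ and $e'$ be excess vectors at $x$ and $x'$. For every nondecreasing $h:\mathbb R\to\mathbb R$ with $h(0)=0$,*

$$\sum_j\bigl(e(j)-e'(j)\bigr)\,h\bigl(x(j)-x'(j)\bigr)\le0 .$$

*Proof* We first show that for $y,z\in\operatorname{dom}\bar g$ and real $\lambda\ge0$,

$$\bar g(y)+\bar g(z)\ge\bar g\bigl(y-(y-z-\lambda\mathbf 1)^+\bigr)+\bar g\bigl(z+(y-z-\lambda\mathbf 1)^+\bigr).\tag{3.1}$$

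Given $\xi$, write $\xi-\lambda=\xi'-k$ with $\xi'\in[0,1)$ and $k\in\mathbb Z_+$. Then (1.1) gives

$$g([z]_{\xi'})+g([y]_\xi)\ge g([(z+\lambda\mathbf 1)\wedge y]_\xi)+g([z\vee(y-\lambda\mathbf 1)]_{\xi'}).$$

The map $\xi\mapsto\xi'$ preserves measure, so integration yields (3.1).

Let $\theta>0$, $X=\{j\mid x(j)-x'(j)\ge\theta\}$ and $r=(x-x'-\theta\mathbf 1)^+$. Take $\epsilon\in(0,\theta)$ such that $x-x'\le\theta-\epsilon$ outside $X$. By (3.1) with $\lambda=\theta$ and $\lambda=\theta-\epsilon$, both $x'+r$ and $x'+r+\epsilon\chi_X$ lie in $\operatorname{dom}\bar g$. Apply (3.1) to the triples $(y,z,\lambda)=(x,\,x'+r,\,\theta-\epsilon)$ and $(x'+r+\epsilon\chi_X,\,x',\,\epsilon)$, and add the results. We obtain

$$\bar g(x)+\bar g(x')\ge\bar g(x-\epsilon\chi_X)+\bar g(x'+\epsilon\chi_X)\ge\bar g(x)+\bar g(x')+\epsilon\bigl(e(X)-e'(X)\bigr).$$

Thus $e(X)\le e'(X)$. By symmetry, $e(Y)\ge e'(Y)$ for $Y=\{j\mid x(j)-x'(j)\le-\theta\}$. The vector with components $h(x(j)-x'(j))$ is a nonnegative combination of such vectors $\chi_X$ and $-\chi_Y$. □

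The function (1.2) is strictly convex and coercive. Hence Step 3 defines $x_t$ and $a_t$ for all $t\ge1$, and these sequences do not depend on $\xi$. Let $x_t^\oplus$ minimize (1.2) subject to $x\ge x_{t-1}$, and put

$$v_t=x_t^\oplus-x_{t-1},\qquad \rho_t(j)=\varphi_{t,j}(x_t(j)),\qquad e_t=\rho_t/\gamma_t .$$

Since $\bar g$ is locally polyhedral, the usual optimality conditions apply. They say that $e_t$ is an excess vector at $x_t$, and that some excess vector $e_t^\oplus$ at $x_t^\oplus$ satisfies

$$\gamma_te_t^\oplus(j)\le\varphi_{t,j}(x_t^\oplus(j)),\quad\text{with equality if }v_t(j)>0.\tag{3.2}$$

**Proposition 3.2** ([15], [14, Theorem 1.4]) *Apply* TwoPhaseMinMin*, starting from $q^\circ$, to an L$^\natural$-convex function with finite sublevel sets. The up phase ends at the minimal minimizer over $\{q\ge q^\circ\}$. The output is the minimal global minimizer $q^*$, and at most $2\eta(q^\circ,q^*)$ updates are made.*

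The first assertion is the result of [15] on the ascending algorithm, applied to the restriction to $\{q\ge q^\circ\}$. The proposition applies to $g_t$, which is the sum of $\gamma_tg$ and a coercive separable convex function.

**Lemma 3.3** *In stage $t$, the vector $p$ increases from $[x_{t-1}]_\xi$ to $[x_t^\oplus]_\xi$ and then decreases to $[x_t]_\xi$. The last vector minimizes $g+\langle e_t,\cdot\rangle$, and $x_t$ can be computed from the differences $g(p\pm\chi_X)-g(p)$ seen there.*

*Proof* Let $e$ be an excess vector at $x$. The minimum value $\bar g(x)+\langle e,x\rangle$ is the average of $g+\langle e,\cdot\rangle$ over the roundings of $x$. Each rounding occurs for an interval of $\xi$ of positive length. Hence every rounding of $x$ minimizes $g+\langle e,\cdot\rangle$.

Now write

$$g_t(q)=\gamma_t\bigl(g(q)+\langle e_t,q\rangle\bigr)+\sum_j\bigl(\pi_{t,j}(q(j))-\gamma_te_t(j)q(j)\bigr).$$

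The increment of the $j$th summand from $k$ to $k+1$ is $\varphi_{t,j}(k+\xi)-\varphi_{t,j}(x_t(j))$. It is negative exactly when $k+1\le[x_t]_\xi(j)$. So $[x_t]_\xi$ minimizes the first part and is the minimal minimizer of the second. It is therefore the minimal minimizer of $g_t$.

The same argument with $e_t^\oplus$ shows that $[x_t^\oplus]_\xi$ is the minimal minimizer over $\{q\ge[x_{t-1}]_\xi\}$. Indeed, if $v_t(j)=0$, then by (3.2) all increments with $k\ge[x_{t-1}]_\xi(j)$ are nonnegative. Proposition 3.2 and induction on $t$ give the first assertion.

Finally, for $p=[x_t]_\xi$, the vector $x_t$ is the unique minimizer of (1.2) in the cube $p+(\xi-1,\xi]^n$. Every rounding of every point of this cube has the form $p\pm\chi_X$. Thus $\bar g-g(p)$ is known on the cube. □

### 3.2 Proof of Theorem 1.2

Put $W_t=\|w_t\|_1$ and $\varepsilon_t=\sum_ju_t(j)^2/w_t(j)\le W_t$. Component-wise, we have

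$$u_t/\sqrt{w_t}\le|\rho_t|\le6u_t/\sqrt{w_t}.\tag{3.3}$$

For the left inequality, note that $|s|+a_{t-1}\le w_t$ on the interval of integration. For the right one, if $u_t\le w_t/4$ then $|s|+a_{t-1}\ge w_t/2$ on that interval. Otherwise $|\rho_t|\le\int_{-u_t/2}^{u_t/2}|s|^{-1/2}ds=\sqrt{8u_t}\le6u_t/\sqrt{w_t}$.

The central estimate is independent of the dimension. It comes from testing the square-root damping against a second square root, which gives a potential of the same order as the $\ell_1$-distance.

**Lemma 3.4** *We have $\sum_{t\ge1}\varepsilon_t\le17\nu$, and $W_t\le89\nu$ for all $t$.*

*Proof* Let $d$ be a minimizer of $g$ with $\|d\|_1=\nu$, and let $\sigma(z)=\operatorname{sgn}(z)\sqrt{|z|}$. Lemma 3.1 gives

$$\sum_j\rho_t(j)\,\sigma(x_t(j)-d(j))\le0.\tag{3.4}$$

Fix $j$ and omit it from the notation. Define

$$\Psi_t(z)=\int_d^z\frac{\sigma(s-d)}{\sqrt{|s|+a_t}}\,ds .$$

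This is nonnegative and nonincreasing in $t$, and $\Psi_0(0)\le2|d|$. We have

$$\rho_t\,\sigma(x_t-d)=\Psi_{t-1}(x_t)-\Psi_{t-1}(x_{t-1})+\delta_t,$$

where

$$\delta_t=\int_{x_{t-1}}^{x_t}\frac{\sigma(x_t-d)-\sigma(s-d)}{\sqrt{|s|+a_{t-1}}}\,ds\ \ge\ \frac{u_t^2}{4(w_t+|d|)} .$$

The inequality holds because $\sigma$ has slope at least $1/(2\sqrt R)$ on $[-R,R]$, and we may take $R=w_t+|d|$. Summing (3.4) over the stages gives

$$\sum_j\Bigl(\Psi_t(x_t)+\sum_{r\le t}\delta_r\Bigr)\le2\nu.\tag{3.5}$$

If $w_t<|d|$, then $a_t\le a_{t-1}+u_t\le w_t<|d|$. Otherwise $a_t-a_{t-1}\le8\delta_t$. By induction, $a_t\le|d|+8\sum_{r\le t}\delta_r$. Summing over $j$, we get $\sum_{r\le t}\varepsilon_r=\|a_t\|_1\le17\nu$.

Next put $R=|x_t|+|d|+a_t$. The definition of $\Psi_t$ gives $(x_t-d)^2\le2R\,\Psi_t(x_t)$, so $|x_t-d|\le\Psi_t(x_t)+R/2$. Hence $|x_t|\le2\Psi_t(x_t)+3|d|+a_t$, and (3.5) yields $\|x_t\|_1\le24\nu$. It follows that $W_t\le(24+17+48)\nu$. □

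The overshoot of an up phase is controlled by the preceding stage.

**Lemma 3.5** *For $t\ge1$, we have $\|u_t\|_1\le\sqrt{W_t\varepsilon_t}$ and $\|v_{t+1}\|_1\le161\sqrt{W_t\varepsilon_t}$.*

*Proof* The first bound is the Cauchy–Schwarz inequality. For the second, write $v=v_{t+1}$ and apply Lemma 3.1 to $x_{t+1}^\oplus$ and $x_t$ with $h=\sigma$. By (3.2), (3.3) and $\gamma_{t+1}=2\gamma_t$,

$$\sum_j\sqrt{v(j)}\,\varphi_{t+1,j}(x_t(j)+v(j))\le2\sum_j\sqrt{v(j)}\,\rho_t(j)\le12\sqrt{\|v\|_1\varepsilon_t}.$$

Since $|x_t|+a_t\le w_t+u_t\le2w_t$, the left-hand side is at least

$$\sum_j\frac{v(j)^{3/2}}{\sqrt{2w_t(j)+v(j)}}\ \ge\ \frac{\|v\|_1^{3/2}}{\sqrt{2W_t+\|v\|_1}},$$

by Hölder's inequality. Hence $\|v\|_1^2\le144\varepsilon_t(2W_t+\|v\|_1)$. This gives $\|v\|_1\le144\varepsilon_t+17\sqrt{W_t\varepsilon_t}$, and we use $\varepsilon_t\le W_t$. □

It remains to show that only $O(\ell)$ stages matter. Let $T$ be the least integer with $2^T\ge25\Delta\sqrt{n\nu}$.

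**Lemma 3.6** *We have $\|v_1\|_1\le4$ and $W_t\le4^{t+3}$. The algorithm stops by stage $T$.*

*Proof* If $\|x\|_\infty<1/2$, every rounding of $x$ has the form $\pm\chi_X$, and the rounding is nonzero for a set of $\xi$ of measure at most $2\|x\|_\infty$. Thus $\mathbf 0$ is a local, hence global, minimizer of $\bar g+2\Delta\|\cdot\|_\infty$. So there is an excess vector $e_0$ at $\mathbf 0$ with $\|e_0\|_1\le2\Delta$.

Apply Lemma 3.1 with $h=\operatorname{sgn}$. For the pair $x_1^\oplus,x_0$ it gives $\sum_j2\sqrt{v_1(j)}\le\gamma_1\|e_0\|_1\le4$, so $\|v_1\|_1\le4$. For the pair $x_t,x_{t-1}$ it gives $\|e_t\|_1\le\|e_{t-1}\|_1$, because $e_t$ has the signs of $x_t-x_{t-1}$. Hence $\|\rho_t\|_1\le2^{t+1}$.

Put $m_t=|x_t|+a_t$. Both $m_t$ and $w_t$ are at most $m_{t-1}+2u_t$. By (3.3), $\sqrt{m_{t-1}+2u_t}\le\sqrt{m_{t-1}}+2|\rho_t|$. Therefore

$$\sqrt{W_t}\le\sum_j\sqrt{w_t(j)}\le2\sum_{r\le t}\|\rho_r\|_1\le2^{t+3}.$$

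Finally, (3.3) and Lemma 3.4 give $\|\rho_T\|_1\le6\sqrt{n\varepsilon_T}<25\sqrt{n\nu}$, so $\|e_T\|_1<1$. By Lemma 3.3, the vector $p=[x_T]_\xi$ satisfies $g(p\pm\chi_X)>g(p)-1$ for all $X$. As $g$ is integer-valued, the test in Step 2 succeeds. □

Only $O(\ell)$ indices $t\le T$ satisfy $4^t>\nu$. Hence

$$\sum_{t\le T}W_t\le\sum_{t\le T}\min\{4^{t+3},89\nu\}=O(\nu\ell).\tag{3.6}$$

For uniform $\xi$ we have $\mathbb E\bigl[[x]_\xi\bigr]=x$. Each phase is monotone, so by Lemma 3.3 the expected movement in stage $t$ is at most $2\|v_t\|_1+\|u_t\|_1$. Lemmas 3.4–3.6 and (3.6) now give

$$\mathbb E[V]\le8+323\sum_{t\le T}\sqrt{W_t\varepsilon_t}\le8+323\Bigl(17\nu\sum_{t\le T}W_t\Bigr)^{1/2}=O(\nu\sqrt\ell).$$

This proves (i). For $\xi=1/2$ we have $\|[x]_\xi\|_1\le2\|x\|_1$, so the movement in stage $t$ is at most $8W_t+4\|v_t\|_1$. Summation proves (ii).

To count the updates, take a minimizer $p^*$ and integers $\theta,\theta'\ge0$ with $\theta+\theta'=\mu$ such that $x_0$ lies in the box $[p^*-\theta'\mathbf 1,\ p^*+\theta\mathbf 1]$. Suppose that $x_{t-1}$ lies in this box, and let $X=\{j\mid x_t(j)>p^*(j)+\theta\}$. Then $\rho_t>0$ on $X$. On the other hand, Lemma 3.1 for $x_t$ and $p^*$, with $h$ the indicator of $(\theta,\infty)$, gives $\rho_t(X)\le0$. So $X$ is empty. The lower side of the box is treated symmetrically.

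Thus all $x_t$ and their roundings lie in the box. By Proposition 3.2, stage $t$ makes at most $4\min\{\mu,W_t+1\}$ updates. Since $\nu\le n\mu$, only $O(\ell)$ indices $t\le T$ satisfy $4^t>\mu$, and the total is $O(\mu\ell)$. This completes the proof of Theorem 1.2.

### 3.3 Proof of Theorem 1.3

Let $N$ be the set of leaves of a complete binary tree of height $H$, and identify each node with the set of leaves below it. The *label* of an internal node $C$ declares one child to be the low child $C_0$ and the other to be the high child $C_1$. Let $d(j)$ be the number of high children on the path from the root to $j$.

A node $C$ is *aligned* at $p$ if $p-d$ is constant on $C$. It is *nearly aligned* if the values of $p-d$ on $C$ differ by at most one. Both properties pass to descendants, and both depend only on the labels in the subtree of $C$. We construct a function that conceals the label of a node as long as neither child is aligned.

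For a leaf $j$, put $A_j=p(j)$ and $B_j=p(j)+1$. For an internal node $C$, abbreviate $A_{C_i}$ to $A_i$, and likewise for $B$ and for $F=A+B$. Define

$$\begin{aligned}
B_C&=\max\{\min(B_0,B_1-1),\ \min(A_0-1,A_1)\},\\
A_C&=\min\{B_C,\ \max(A_0,A_1-1)\},\\
g_C&=5|A_1-B_0|+\psi(F_0-F_1),\qquad\text{where }\psi(z)=\textstyle\sum_{k=-5}^{5}|z-k| .
\end{aligned}$$

The hard function is

$$g=\sum_{C\text{ internal}}32^{\operatorname{depth}(C)}g_C,$$

where the root has depth zero. The functions $A_C$ and $B_C$ depend only on the components in $C$. They are nondecreasing, and they increase by one when $\mathbf 1$ is added to $p$.

**Lemma 3.7** (a) *If $C$ is aligned, then $A_C=\min_{j\in C}p(j)$ and $B_C=A_C+1$. Otherwise $A_C=B_C$.*

(b) *If neither child of $C$ is aligned, then $A_C$, $B_C$ and $g_C$ do not depend on the label of $C$.*

(c) *If $F_0-F_1\ge4$, then $A_C=B_C=A_1$. If $F_1-F_0\ge4$, then $A_C=B_C=B_0$.*

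*Proof* We prove (a) by induction on the height. We always have $A_C\le B_C$. Since $\min(A_0-1,A_1)<A_0$, strict inequality holds if and only if

$$\max(A_0,A_1-1)<\min(B_0,B_1-1).$$

By the induction hypothesis, this means that both children are aligned and $A_1=A_0+1$, that is, $C$ is aligned. In that case $A_C=A_0$ and $B_C=A_0+1$.

In (b) we have $A_i=B_i$, and $C$ is not aligned. Then $A_C=B_C=\max\{\min(A_0,A_1-1),\min(A_0-1,A_1)\}$. This expression and $g_C$ are symmetric in the two children.

In (c), part (a) shows that the two hypotheses imply $A_0\ge B_1+1$ and $A_1\ge B_0+1$, respectively. Substitution gives the claims. □

**Lemma 3.8** *The function $g$ is L$^\natural$-convex, satisfies $|g(p+\chi_{\{j\}})-g(p)|\le n^5$, and has $\arg\min g=d+\mathbb Z\mathbf 1$.*

*Proof* Raising one component by one raises each $A_C$ and $B_C$ by zero or one. It therefore changes $g_C$ by at most $5+2\cdot11=27$, and changes $g$ by less than $32^H=n^5$.

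Since $g(p+\mathbf 1)=g(p)$, inequality (1.1) follows from submodularity. It suffices to show, for $i\ne j$, that the mixed difference

$$g(p+\chi_{\{i,j\}})-g(p+\chi_{\{i\}})-g(p+\chi_{\{j\}})+g(p)$$

is nonpositive. Let $C$ be the lowest common ancestor, with $i\in C_0$ and $j\in C_1$, say. Only $C$ and its ancestors contribute. By Lemma 3.7(a), $A=\lfloor F/2\rfloor$ and $B=\lceil F/2\rceil$. So their terms depend on $p(i)$ only through $F_0$, and on $p(j)$ only through $F_1$.

If the increment of $F_0$ or of $F_1$ is zero, all contributions vanish. Assume that both increments lie in $\{1,2\}$. Each summand of $g_C$ has a nonpositive mixed difference, by convexity. There are two cases.

- If $|F_0-F_1|\ge6$ at $p$, the same case of Lemma 3.7(c) applies at all four points. The proper ancestors of $C$ then contribute zero.
- If $|F_0-F_1|\le5$, the term $\psi(F_0-F_1)$ has mixed difference at most $-2$. The term of each proper ancestor has mixed difference at most $54$. The total is at most $32^{\operatorname{depth}(C)}(-2+54/31)<0$.

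It remains to find the minimizers. We always have $g_C\ge\psi(0)=30$, and $g_C=\psi(2)=34$ if $C$ is aligned. Call $C$ *critical* if it is not aligned but both its children are. Then $A_1\ne B_0$, so $g_C\ge35$. Every other unaligned node is a proper ancestor of a critical node. Hence

$$g(p)-g(d)\ge\sum_{C\text{ critical}}32^{\operatorname{depth}(C)}(1-4/31),$$

which is positive unless the root is aligned. □

For a uniformly random leaf $j$, the value $d(j)$ is binomial with parameters $H$ and $1/2$. Subtracting an integer median from $d$ shows that, for every labeling,

$$0<\nu\le n\sqrt H/2.\tag{3.7}$$

Now choose the labels independently and uniformly, and fix the random choices of the algorithm. At each visited vector $p_0,p_1,\dots$, scan the nodes in a fixed order, with children before parents. *Mark* an unmarked node if all its children are marked and it is nearly aligned. Immediately after a node is marked, *disclose* the label of its parent.

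Each test in this scan uses only disclosed labels. A node $C$ is marked at the first time $\tau_C$ at which it is nearly aligned. By Lemma 3.8, every node is marked by the time the algorithm stops.

Suppose that the label of $C$ is undisclosed after the scan at $p$. Then neither child is nearly aligned at $p$, so neither is aligned at any $p\pm\chi_X$. By Lemma 3.7(b) and induction from the leaves, all values $g(p\pm\chi_X)$ can be computed from the disclosed labels. Consequently, at every moment the undisclosed labels are independent and uniform, conditionally on the history.

For a node $C$ of height at least six, let $V_C$ count the changes of the components $j\in D$ during $(\tau_D,\tau_C]$, summed over the nodes $D$ six levels below $C$.

**Claim:** $\mathbb E[V_C]\ge|C|/2048$.

[Proof of Claim] In each child of $C$, take the first marked node that lies six levels below $C$. Let $D$ be the earlier of these two nodes and $D'$ the later. At the moment $D'$ is marked, the labels of the five nodes strictly between $D'$ and $C$ are undisclosed. Condition on the history up to this moment and on all other labels, and put

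$$z=\min_{j\in D}\bigl(p_{\tau_D}(j)-d(j)\bigr),\qquad z'=\min_{j\in D'}\bigl(p_{\tau_{D'}}(j)-d(j)\bigr).$$

The five labels do not affect $d$ on $D$, and they shift $d$ on $D'$ by a binomial variable. So $z-z'$ takes six consecutive values, each with probability at least $1/32$. In particular, $|z-z'|\ge3$ with probability at least $1/32$.

In that event, take any $j\in D$ and $j'\in D'$. The numbers $p_{\tau_D}(j)-d(j)$ and $p_{\tau_{D'}}(j')-d(j')$ differ by at least two. At time $\tau_C$ the corresponding numbers differ by at most one. Thus component $j$ changes during $(\tau_D,\tau_C]$, or component $j'$ changes during $(\tau_{D'},\tau_C]$. Pairing the leaves of $D$ with those of $D'$ gives $V_C\ge|D|=|C|/64$. [End of Proof of Claim]

The marking times are nondecreasing from a leaf to the root. Hence the quantities $V_C$, for nodes whose heights are positive multiples of six, count disjoint sets of changes. Therefore $\mathbb E[V]\ge\lfloor H/6\rfloor\,n/2048$. After averaging over the random choices of the algorithm, this bound holds for some fixed labeling. Together with (3.7), it proves Theorem 1.3.

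### 3.4 Proof of Corollary 2.1

In this subsection prices are in their original coordinates.

(i) First run an up phase on $L(p)+Q\,p(N)$. It ends at a minimizer $p'$ of this function over $\{p\ge p^\circ\}$. Raising one price by one increases $L$ by at most $Q$. Hence, for an $\ell_1$-nearest minimizer $p^*$ of $L$,

$$L(p')+Q\|p'-p^\circ\|_1\le L(p^*\vee p^\circ)+Q\|(p^*-p^\circ)^+\|_1\le L(p^*)+Q\nu .$$

This phase therefore has movement at most $\nu$, and $p'$ is within distance $2\nu$ of a minimizer. At $p'$ we have $\Delta\le nQ$, and also $n\le Q$. Unless $p'$ is already a minimizer, apply Theorem 1.2(i) from $p'$. The algorithm uses only the differences $L(p\pm\chi_X)-L(p)$, so it is an iterative auction.

(ii) Let $g$ be a function from Section 3.3. Put $b=2n^5\mathbf 1$, $P=2n^2H$, $p^\circ=P\mathbf 1$ and $U(p)=g(p)-n^5p(N)$. Give both bidders the valuation

$$f(y)=\min\{U(p)+\langle p,y\rangle\mid p\in\mathbb Z^n,\ \mathbf 0\le p\le2P\mathbf 1\}\qquad(\mathbf 0\le y\le b),$$

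normalized by subtracting $f(\mathbf 0)$. It is integer-valued and nondecreasing, and it is M$^\natural$-concave by the discrete conjugacy theorem [12, Chapter 8].

An integer-valued L$^\natural$-convex function has an integral subgradient at every point of its domain [12]. The negative of any subgradient of $U$ lies in $[\mathbf 0,b]$, by Lemma 3.8. Hence on the price box each bidder's indirect utility equals $U$, and $L$ equals $2g$, up to additive constants.

At an interior point $p$ of the box, a bundle $y$ is demanded exactly when $p$ minimizes $U+\langle\cdot,y\rangle$. This is decided by the values $g(p\pm\chi_X)$. Moreover, $p$ is an equilibrium price vector exactly when it minimizes $g$. So an auction acts as a local algorithm for $g$ while it stays in the interior.

If the auction reaches the boundary, its movement is already at least $P\ge2n\nu$. Letting it retrace its steps and then run the two-phase algorithm at most triples the movement. Since $g$ is invariant under adding $\mathbf 1$, the bound of Section 3.3 applies from $p^\circ$. As $Q=2n^6$, this proves (ii). □

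## 4 Concluding Remark

The number of updates can be made equal to the $\eta$-distance to a minimizer. In contrast, no local algorithm keeps the movement within a constant factor of the $\ell_1$-distance. For integer-valued functions with $\Delta\le n^c$, where $c\ge6$ is fixed and $n$ is a power of two, the optimal randomized factor is $\Theta(\sqrt{\log n})$.

Three questions are not settled here.

- For deterministic algorithms on the same class, our bounds are $\Omega(\sqrt{\log n})$ and $O(\log n)$.
- For general L$^\natural$-convex functions, we do not know whether the dependence on $\Delta$ can be removed.
- The markets in Corollary 2.1(ii) have many units of each item. We do not know whether the ratio $O(\sqrt{\log n})$ is optimal under unit supply.

## References

1. Ausubel, L.M.: An efficient dynamic auction for heterogeneous commodities. Amer. Econ. Rev. **96**, 602–629 (2006)
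2. Azar, Y., Machluf, C., Patt-Shamir, B., Touitou, N.: Competitive vertex recoloring. In: Proceedings of ICALP (2022)
3. Bénilan, P., Crandall, M.G.: Completely accretive operators. In: Semigroup Theory and Evolution Equations, pp. 41–75. Dekker, New York (1991)
4. Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., Sellke, M.: Chasing nested convex bodies nearly optimally. In: Proceedings of SODA (2020); arXiv:1811.00999
5. Censor, Y., Zenios, S.A.: Proximal minimization algorithm with D-functions. J. Optim. Theory Appl. **73**, 451–464 (1992)
6. Chakrabarty, D., Graur, A., Jiang, H., Sidford, A.: Improved lower bounds for submodular function minimization. In: Proceedings of FOCS (2022)
7. Chambolle, A., Darbon, J.: On total variation minimization and surface evolution using parametric maximum flows. Int. J. Comput. Vis. **84**, 288–307 (2009)
8. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
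9. Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. J. Mach. Learn. Res. **22** (2021); arXiv:1908.01089
10. Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM **48**, 686–701 (2001)
11. Kolmogorov, V., Shioura, A.: New algorithms for convex cost tension problem with application to computer vision. Discrete Optim. **6**, 378–393 (2009)
12. Murota, K.: Discrete Convex Analysis. SIAM, Philadelphia (2003)
13. Murota, K., Shioura, A.: Exact bounds for steepest descent algorithms of L-convex function minimization. Oper. Res. Lett. **42**, 361–366 (2014)
14. Murota, K., Shioura, A.: Note on time bounds of two-phase algorithms for L-convex function minimization. Working Paper 2016-8, Department of Industrial Engineering and Economics, Tokyo Institute of Technology (2016)
15. Murota, K., Shioura, A., Yang, Z.: Time bounds for iterative auctions: a unified approach by discrete convex analysis. Discrete Optim. **19**, 36–62 (2016)
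16. Sakaue, S., Oki, T.: Rethinking warm-starts with predictions: learning predictions close to sets of optimal solutions for faster L-/L$^\natural$-convex function minimization. arXiv:2302.00928 (2023)
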